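# Optimal Average Distortion for Point Clouds via Regularized Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the average Euclidean distortion of point clouds, i.e., of the orbit space $\mathbb R^{n\times k}/S_n$ of $n$ unlabeled points in $\mathbb R^k$ with the 2-Wasserstein distance. We prove that it is $O(\sqrt{\log n})$ in every dimension $k$, which is optimal for every $k\ge3$. The embedding is computable in polynomial time. It aligns its input with a reference cloud by solving a convex–concave problem, and records histograms of the resulting displacements. As a consequence, we obtain $O(\sqrt{\log n})$-approximate nearest neighbor search under the 2-Wasserstein distance, with polynomial space and query time polylogarithmic in the size of the database. In fixed dimension, the search guarantee also holds modulo rigid motions.

## 1 Introduction

Many objects in machine learning are unordered collections of vectors, such as shapes, molecules, and documents represented by word embeddings. This has motivated a theory of permutation-invariant features that preserve distances, so that Euclidean algorithms can be applied to them (Balan et al., 2022; Cahill et al., 2024; Blum-Smith et al., 2025). The standard example of such an algorithm is nearest neighbor search.

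In this paper, we study clouds $x=(x_1,\dots,x_n)\in\mathbb R^{n\times k}$ under the quotient distance

$$d(x,x')=\min_{\sigma\in S_n}\Big(\sum_{i=1}^n|x_i-x'_{\sigma(i)}|^2\Big)^{1/2}.$$

This is $\sqrt n$ times the 2-Wasserstein distance between the empirical measures. Andoni et al. (2016) pointed out that no nontrivial nearest neighbor algorithm was known for this metric. They also proved that it has no constant-distortion embedding, even when $k=3$. The known bilipschitz features have distortion bounds that are polynomial in $n$.

For searching a database, a weaker embedding is useful. It must be Lipschitz everywhere, but it may depend on the data and only needs to preserve their distances on average. The smallest Lipschitz constant that works for all data sets is the *average distortion*. Our goal is to determine this quantity and to attain it efficiently.

The obstacle is the instability of alignment. A natural embedding fixes a reference cloud $y$ and lists the points of $x$ in the order that best matches $y$. It never contracts distances, but it is discontinuous, since the best matching can jump along a long cycle. One could instead use a distribution over nearly optimal matchings. However, such a distribution can have entropy of order $n\log n$, and the usual stability bounds grow with this entropy.

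We make two changes. First, we regularize only the marginals of the matching, which form a doubly stochastic matrix. Each row has entropy at most $\log n$, so we can add curvature of order $1/\log n$ while changing the cost by a factor of two. Second, we let an adversary move the cloud at a quadratic price. The input then enters only through this price, and the sensitivity of the solution is governed by the *square root* of the inverse curvature.

**Theorem 1 (informal).** *For every distribution on clouds of $n$ points in $\mathbb R^k$, there is a permutation-invariant map $F$ into a Hilbert space that is $O(\sqrt{\log n})$-Lipschitz and satisfies*

$$\mathbb E\|F(x)-F(x')\|^2\ge\mathbb E\,d(x,x')^2$$

*for independent samples $x,x'$. The order $\sqrt{\log n}$ is optimal when $k\ge3$. Nearest neighbors can be found efficiently within a factor of the same order.*

**Related work.** The closest work is that of Andoni et al. (2016, 2018), who embed the square root of any finite metric into the 2-Wasserstein space over $\mathbb R^3$. Our lower bound is their construction applied to an expander, and we include it to track the dependence on $n$. Our contribution is the matching upper bound and its algorithmic consequences.

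On the upper bound side, sorting-based features can achieve worst-case distortion $O(n^2)$ and cannot do better than order $\sqrt n$ (Dym et al., 2025). Anderson (2026) transfers bilipschitz embeddings to all larger dimensions $k$ with bounded overhead. For the 1-Wasserstein distance, tree embeddings give logarithmic or polylogarithmic guarantees (Charikar, 2002; Indyk and Thaper, 2003), and Jayaram et al. (2024) obtain $\tilde O(\log n)$-approximate search. Passing from that distance to $d$ loses a factor $\sqrt n$. We know of no earlier subpolynomial bound for the average distortion of $d$, or for search under $d$ with the resources considered here.

Average distortion was studied by Rabinovich (2008). Naor (2021) proved an $O(\sqrt{\log m})$ bound for the square root of any $m$-dimensional norm; this does not apply here, since $d^2$ is not given by a norm. No such bound holds for general orbit spaces, because quotients by linear codes have average distortion polynomial in the dimension (Khot and Naor, 2006).

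Several of our ingredients are established ideas. Alignment with a reference underlies linearized optimal transport (Wang et al., 2013; Mérigot et al., 2020). Entropic regularization of transport plans was popularized by Cuturi (2013). Our adversary is a sup-convolution (Lasry and Lions, 1986), which we analyze by the monotonicity argument for proximal saddle problems (Rockafellar, 1976). Our two reductions from search to embedding adapt Bartal and Gottlieb (2019), and Andoni, Naor, Nikolov, et al. (2018) and Kush et al. (2021), respectively.

## 2 Statement of Main Theorem

**Preliminaries.** Throughout, $n\ge2$ and $k\ge1$, and $c,C$ denote positive universal constants. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^k$, and $\|\cdot\|$ for the Frobenius norm or the norm of a Hilbert space. A map $F$ on clouds is *$D$-Lipschitz* if $\|F(x)-F(x')\|\le D\,d(x,x')$ for all clouds $x,x'$. In particular, such a map is permutation invariant.

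**Formalizing the main theorem.** Let $\operatorname{Av}(n,k)$ be the infimum of all $D$ with the following property. For every finitely supported probability distribution $\mu$ on $\mathbb R^{n\times k}$, there is a $D$-Lipschitz map $F$ from $\mathbb R^{n\times k}$ to a Hilbert space such that

$$\mathbb E\|F(x)-F(x')\|^2\ge\mathbb E\,d(x,x')^2,$$

where $x,x'\sim\mu$ are independent.

**Theorem 2.** *For all $n$ and $k$, we have $\operatorname{Av}(n,k)\le C\sqrt{\log n}$. If $k\ge3$, we also have $\operatorname{Av}(n,k)\ge c\sqrt{\log n}$.*

We give the proof in Section 3.6.

**Nearest neighbor search.** Let $S$ be a database of $N$ clouds, and let $q$ be a query that is independent of the randomness of the data structure. We assume all input coordinates are integers of absolute value at most $2^b$. We work in the real RAM model, where elementary functions, Gaussian sampling, and singular value decompositions of fixed size have unit cost. Let $d_{\rm rig}(x,x')$ be the minimum of $d(gx,x')$ over isometries $g$ of $\mathbb R^k$.

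**Theorem 3.** *There are data structures, built in time $\operatorname{poly}(N,n,k,b)$, that achieve the following with probability at least $0.9$.*

*(a) In time $\operatorname{poly}(n,k,b,\log N)$, return $x\in S$ with $d(q,x)\le C\sqrt{\log n}\cdot\min_{x'\in S}d(q,x')$.*

*(b) For each fixed $k$, do the same with $d_{\rm rig}$ in place of $d$.*

*(c) For given $r\ge1$ and $\alpha\in(0,1)$, return $x\in S$ with $d(q,x)\le C\alpha^{-1}\sqrt{\log n}\cdot r$ whenever some member of $S$ is within distance $r$ of $q$. Up to factors $\operatorname{poly}(n,k,b,\log N)$, the space is $N^{1+\alpha}$ and the query time is $N^\alpha$.*

We give the proof in Appendix B.

## 3 Proof of Main Theorem

### 3.1 Overview

Both upper bounds follow from one embedding, which depends on the data only through a reference cloud.

**Theorem 4.** *For every cloud $y$ and every $\varepsilon\in(0,1]$, there is a map $F_y$ into a Hilbert space such that for all clouds $x,x'$, with $R=d(x,y)+d(x',y)$,*

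$$\|F_y(x)-F_y(x')\|\le\frac{C\sqrt{\log n}}{\varepsilon}\,d(x,x'),\tag{1}$$

$$d(x,x')^2\le\varepsilon^2R^2+R\,\|F_y(x)-F_y(x')\|.\tag{2}$$

Thus $F_y$ separates two clouds whenever their distance is comparable to their distance from $y$. This holds at all scales simultaneously, with no condition on $y$.

We first construct a stable alignment (Section 3.2) and convert it into invariant features (Section 3.3). We then show that nearby features yield a cheap matching (Section 3.4). Finally, we remove the dependence on $k$ (Section 3.5) and prove Theorem 2 (Section 3.6).

### 3.2 The Regularized Alignment

Fix $y$ and $\kappa\in(0,1]$, and set

$$K=\frac4{\kappa^2},\qquad\tau=\frac1{16n^3},\qquad\eta=\frac1{\log(1+1/\tau)}.$$

For $t\in[0,1]$, define

$$\varphi(t)=t+\eta\big[(t+\tau)\log(1+t/\tau)-t\big],\qquad a(t)=\sqrt{t+\tau}-\sqrt\tau.$$

We have $\varphi(0)=0$ and $\varphi'(t)=1+\eta\log(1+t/\tau)\in[1,2]$. Also, $t-a(t)^2=2\sqrt\tau\,a(t)$. Therefore

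$$t\le\varphi(t)\le2t,\qquad t-2\sqrt{\tau t}\le a(t)^2\le t.\tag{3}$$

For $p,p'>0$, we have $p\log(p/p')-p+p'\ge(\sqrt p-\sqrt{p'})^2$. Taking $p=t+\tau$ and $p'=s+\tau$ gives

$$\varphi(t)-\varphi(s)-\varphi'(s)(t-s)\ge\eta\,(a(t)-a(s))^2.\tag{4}$$

For a doubly stochastic $n\times n$ matrix $P$ and a cloud $z$, let

$$\Phi_x(P,z)=\sum_{i,j}\varphi(P_{ij})\,|z_i-y_j|^2-K\|z-x\|^2,\qquad J_x(P)=\max_z\Phi_x(P,z).$$

Since $\sum_j\varphi(P_{ij})\le2\le K/2$, the function $\Phi_x(P,\cdot)$ is a strongly concave quadratic. Its maximizer $z(P)$ is given by

$$z(P)_i=\frac{Kx_i-\sum_j\varphi(P_{ij})y_j}{K-\sum_j\varphi(P_{ij})},$$

and for every $z'$,

$$\Phi_x(P,z(P))-\Phi_x(P,z')\ge\frac K2\|z(P)-z'\|^2.\tag{5}$$

The function $J_x$ is smooth, and it is convex because it is a maximum of convex functions. An *alignment* of $x$ is a pair $(P,z)$, where $P$ minimizes $J_x$ over doubly stochastic matrices and $z=z(P)$. We write

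$$u_{ij}=z_i-y_j,\qquad a_{ij}=a(P_{ij}),$$

and use primes for the quantities associated with a second pair $(P',z')$.

Since $\nabla J_x(P)=\nabla_P\Phi_x(P,z(P))$, the first-order optimality condition and (4) imply that an alignment satisfies

$$\Phi_x(P',z)-\Phi_x(P,z)\ge\eta\sum_{i,j}|u_{ij}|^2(a_{ij}-a'_{ij})^2\tag{6}$$

for every doubly stochastic $P'$. We now show that alignments are cheap and stable.

**Lemma 5.** *Let $(P,z)$ be an alignment of $x$, and let $r=d(x,y)$. Then*

$$\|z-x\|\le\sqrt2\,\kappa r,\qquad\sum_{i,j}P_{ij}|u_{ij}|^2\le12r^2.$$

*Proof.* Using $|z_i-y_j|^2\le2|x_i-y_j|^2+2|z_i-x_i|^2$, together with (3) and $K\ge4$, we have for every doubly stochastic $Q$ that

$$0\le J_x(Q)\le4\sum_{i,j}Q_{ij}|x_i-y_j|^2.\tag{7}$$

Taking $Q$ to be an optimal permutation gives $J_x(P)\le4r^2$. Since $\Phi_x(P,x)\ge0$, (5) gives $K\|z-x\|^2\le8r^2$, which is the first claim. The second follows because $\sum_{i,j}P_{ij}|u_{ij}|^2\le J_x(P)+K\|z-x\|^2$. ∎

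**Lemma 6.** *Let $(P,z)$ and $(P',z')$ be alignments of $x$ and $x'$. Then*

$$\|z-z'\|\le2\|x-x'\|,\qquad\sum_{i,j}|u_{ij}|^2(a_{ij}-a'_{ij})^2\le\frac K\eta\|x-x'\|^2.$$

*Proof.* Let $E$ be the sum in the second claim. By (5) and (6),

$$\Phi_x(P',z)-\Phi_x(P,z')\ge\eta E+\frac K2\|z-z'\|^2,$$

$$\Phi_{x'}(P,z')-\Phi_{x'}(P',z)\ge\frac K2\|z-z'\|^2.$$

When we add these inequalities, all terms containing $\varphi$ cancel. The left-hand side becomes

$$K\big(\|z-x'\|^2-\|z-x\|^2+\|z'-x\|^2-\|z'-x'\|^2\big)=2K\langle z-z',x-x'\rangle.$$

Hence $\eta E+K\|z-z'\|^2\le2K\|z-z'\|\,\|x-x'\|$. Dropping $\eta E$ gives the first claim. Bounding the right-hand side by $K\|z-z'\|^2+K\|x-x'\|^2$ gives the second. ∎

### 3.3 The Invariant Features

An alignment depends on the ordering of the points of $x$. To remove this dependence, we keep for each reference point only a smooth histogram of its displacements. The bins have size proportional to their distance from the origin.

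Let $\chi(t)=\cos(\pi t/2)$ for $|t|<1$, and $\chi(t)=0$ otherwise. The map $\theta(t)=(\chi(t-m))_{m\in\mathbb Z}$ is $(\pi/2)$-Lipschitz, and its values are nonnegative unit vectors. A *bin* is a pair $\omega=(\ell,w)\in\mathbb Z\times\mathbb Z^k$. With $h_\ell=\kappa2^\ell/\sqrt k$, define for $u\ne0$

$$p_\omega(u)=\chi(\log_2|u|-\ell)^2\prod_{s=1}^k\chi(u_s/h_\ell-w_s)^2,\qquad\Psi_\omega(u)=2^\ell\sqrt{p_\omega(u)}.$$

We assign $u=0$ with probability one to an extra bin, for which we interpret $2^\ell$ as zero. Then $p(u)$ is a probability distribution on at most $2^{k+1}$ bins. If $p_\omega(u)>0$ and $p_\omega(u')>0$, then

$$2^{\ell-1}\le|u|\le2^{\ell+1},\qquad|u-u'|\le2\kappa2^\ell.\tag{8}$$

**Lemma 7.** *We have $\|\Psi(u)\|\le2|u|$ and $\|\Psi(u)-\Psi(u')\|\le(7\sqrt k/\kappa)\,|u-u'|$.*

*Proof.* The first claim follows from (8). For the second, write the block of $\Psi(u)$ at scale $\ell$ as $\beta_\ell(|u|)\Theta_\ell(u)$, where

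$$\beta_\ell(t)=2^\ell\chi(\log_2t-\ell),\qquad\Theta_\ell(u)=\bigotimes_{s=1}^k\theta(u_s/h_\ell).$$

The map $t\mapsto(\beta_\ell(t))_\ell$ extends continuously by zero at $t=0$. It is $(\pi/\log2)$-Lipschitz, since $2^\ell\le2t$ on the support of $\beta_\ell$.

Next, $1-\prod_s\lambda_s\le\sum_s(1-\lambda_s)$ for $\lambda_s\in[0,1]$. Applying this to the inner products of the tensor factors gives

$$\|\Theta_\ell(u)-\Theta_\ell(u')\|\le\frac{\pi}{2h_\ell}|u-u'|.$$

Each $\Theta_\ell(u')$ is a unit vector, and $\sum_\ell\beta_\ell(|u|)^2/h_\ell^2\le k/\kappa^2$. Thus the Lipschitz constant of $\Psi$ is at most $\pi/\log2+\pi\sqrt k/(2\kappa)\le7\sqrt k/\kappa$. ∎

For any doubly stochastic $P$ and any cloud $z$, define the histogram $m$ and the feature vector $G$ by

$$m_{j\omega}=\sum_ia_{ij}^2\,p_\omega(u_{ij}),\qquad G_{j\omega}=2^\ell\sqrt{m_{j\omega}}=\Big(\sum_ia_{ij}^2\Psi_\omega(u_{ij})^2\Big)^{1/2}.$$

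The reverse triangle inequality in each coordinate gives

$$\|G-G'\|^2\le\sum_{i,j}\|a_{ij}\Psi(u_{ij})-a'_{ij}\Psi(u'_{ij})\|^2.$$

Since $u_{ij}-u'_{ij}=z_i-z'_i$ and $\sum_j(a'_{ij})^2\le1$, Lemma 7 then yields

$$\|G-G'\|\le2\Big(\sum_{i,j}|u_{ij}|^2(a_{ij}-a'_{ij})^2\Big)^{1/2}+\frac{7\sqrt k}\kappa\|z-z'\|.\tag{9}$$

Let $G_y(x)$ be the feature vector of an alignment of $x$.

**Lemma 8.** *The vector $G_y(x)$ does not depend on the choice of alignment, and is continuous in $(x,y)$. Moreover, $\|G_y(x)\|\le7\,d(x,y)$, and*

$$\|G_y(x)-G_y(x')\|\le\frac{4\eta^{-1/2}+14\sqrt k}{\kappa}\,d(x,x').$$

*Proof.* Lemma 6 and (9) give the displayed inequality with $\|x-x'\|$ in place of $d(x,x')$, for any choice of alignments. Taking $x=x'$ shows that $G_y(x)$ is well defined. Permuting the rows of $x$, $P$, and $z$ in the same way preserves both the property of being an alignment and the feature vector. We may therefore minimize over the ordering of $x'$.

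By Lemmas 5 and 7, $\|G_y(x)\|^2\le4\sum_{i,j}P_{ij}|u_{ij}|^2\le48\,d(x,y)^2$. Continuity holds because alignments are locally bounded, limits of alignments are alignments, and $G$ is continuous in $(P,z,y)$. ∎

### 3.4 From Features to Matchings

**Lemma 9.** *With $R=d(x,y)+d(x',y)$, we have*

$$d(x,x')^2\le788\,\kappa^2R^2+224\,R\,\|G_y(x)-G_y(x')\|.$$

*Proof.* Let $(P,z)$ and $(P',z')$ be alignments of $x$ and $x'$, with features $G$ and $G'$. We construct a fractional matching between $z$ and $z'$, and then round it.

Fix $j$. For each $i$ and $\omega$, place mass $a_{ij}^2p_\omega(u_{ij})$ at $z_i$ and give it the label $\omega$. Do the same for $z'$. By (3) and Cauchy–Schwarz, the total mass on each side is at least

$$1-2\sqrt\tau\sum_i\sqrt{P_{ij}}\ge1-2\sqrt{n\tau}=1-\frac1{2n}.$$

Matching a unit of mass at $z_i$ to $z'_{i'}$ costs $|z_i-z'_{i'}|^2=|u_{ij}-u'_{i'j}|^2$. We match in two stages.

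First, for each label $\omega$, match mass $\min(m_{j\omega},m'_{j\omega})$ carrying that label on both sides. By (8), this costs at most $4\kappa^24^\ell$ per unit.

Second, match the remaining mass arbitrarily until one side is exhausted. By (8), a unit matched between scales $\ell$ and $\ell'$ costs at most $8\cdot4^\ell+8\cdot4^{\ell'}$. The mass with label $\omega$ that enters this stage, counting both sides, is $|m_{j\omega}-m'_{j\omega}|$.

Summing over $j$ gives a nonnegative $n\times n$ matrix $Q$ of total mass at least $n-1/2$. Its row and column sums are at most one, since $\sum_ja_{ij}^2\le1$ and $\sum_j(a'_{i'j})^2\le1$. Its cost satisfies

$$\begin{aligned}\sum_{i,i'}Q_{ii'}|z_i-z'_{i'}|^2&\le4\kappa^2\|G\|^2+8\sum_{j,\omega}\big|G_{j\omega}^2-(G'_{j\omega})^2\big|\\&\le4\kappa^2\|G\|^2+8(\|G\|+\|G'\|)\|G-G'\|\\&\le196\,\kappa^2R^2+56\,R\,\|G-G'\|,\end{aligned}$$

where the last line uses Lemma 8.

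By integrality of the bipartite matching polytope, $Q$ is the expectation of a random partial matching. Its expected size is at least $n-1/2$, so it is perfect with probability at least $1/2$. Costs are nonnegative, so some perfect matching costs at most twice as much as $Q$. That is,

$$d(z,z')^2\le392\,\kappa^2R^2+112\,R\,\|G-G'\|.$$

Finally, Lemma 5 gives $d(x,x')\le d(z,z')+\sqrt2\kappa R$, so $d(x,x')^2\le2d(z,z')^2+4\kappa^2R^2$. ∎

### 3.5 Proof of Theorem 4

Lemmas 8 and 9 prove the theorem with $\sqrt{k+\log n}$ in place of $\sqrt{\log n}$. We remove $k$ by averaging over random projections.

Let $k_0=\lceil16\log(10n^2)\rceil$, and let $\Pi$ be a $k_0\times k$ matrix with independent $\mathcal N(0,1/k_0)$ entries. Write $\Pi x$ for the cloud with points $\Pi x_i$. For any fixed vector $v$, the chi-squared lower tail bound gives

$$\mathbb P\big[|\Pi v|^2<|v|^2/2\big]\le e^{-k_0/16}.$$

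By a union bound over the $n^2$ vectors $x_i-x'_j$,

$$\mathbb P\big[d(\Pi x,\Pi x')^2\ge d(x,x')^2/2\big]\ge0.9.\tag{10}$$

Using an optimal matching of the original clouds also gives $\mathbb E\,d(\Pi x,\Pi x')^2\le d(x,x')^2$. In particular, every pair of clouds satisfies

$$\tfrac14\,d(x,x')^2\le\mathbb E_\Pi\,d(\Pi x,\Pi x')^2\le2\,d(x,x')^2.\tag{11}$$

The rest of the proof uses only (11). Take $\kappa=\varepsilon/80$, and define

$$F_y(x)=\big(\Pi\mapsto1300\,G_{\Pi y}(\Pi x)\big),$$

as an element of the Hilbert space of square-integrable $\ell_2$-valued functions of $\Pi$. Since $\eta^{-1}$ and $k_0$ are $O(\log n)$, Lemma 8 and (11) give (1).

For (2), let $R_\Pi=d(\Pi x,\Pi y)+d(\Pi x',\Pi y)$. By (11) and Minkowski's inequality, $\mathbb ER_\Pi^2\le2R^2$. Taking expectations in Lemma 9 and applying Cauchy–Schwarz, we obtain

$$\tfrac14\,d(x,x')^2\le1576\,\kappa^2R^2+\frac{224\sqrt2}{1300}\,R\,\|F_y(x)-F_y(x')\|.$$

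Multiplying by four gives (2). ∎

### 3.6 Proof of Theorem 2

Let $V=\mathbb E\,d(x,x')^2$ for independent $x,x'\sim\mu$. We may assume $V>0$. By averaging, some $y$ in the support of $\mu$ satisfies $\mathbb E\,d(x,y)^2\le V$. For this reference, $\mathbb ER^2\le4V$.

Apply Theorem 4 with $\varepsilon=1/4$. Taking expectations in (2) gives

$$V\le\frac V4+2\sqrt V\,\big(\mathbb E\|F_y(x)-F_y(x')\|^2\big)^{1/2}.$$

Hence $F=3F_y$ satisfies $\mathbb E\|F(x)-F(x')\|^2\ge V$, and it is $C\sqrt{\log n}$-Lipschitz by (1). This proves the upper bound. The lower bound is proved in Appendix A. ∎

## 4 Discussion

We have shown that the average Euclidean distortion of clouds of $n$ points is $\Theta(\sqrt{\log n})$ in every dimension $k\ge3$, and that nearest neighbor search is possible within a factor of this order. The proof uses the permutation group through its convex hull, the doubly stochastic matrices. This description lets us regularize $n^2$ marginals in place of $n!$ matchings, and round fractional matchings at constant cost. The same approach may apply to other quotient distances that have a small exact convex relaxation.

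**Limitations.** Our result does not determine the worst-case bilipschitz distortion, because (2) says nothing about two clouds that are much closer to each other than to the reference. We do not know whether the upper bound is optimal for $k=2$; for $k=1$, sorting is an isometry. Our lower bound concerns embeddings and does not rule out better data structures of other kinds. Finally, we treat clouds with equal weights, and our polynomial running times have large exponents.

## Appendix A. Proof of the Lower Bound in Theorem 2

We follow the construction of Andoni et al. (2016, 2018), in which one extra point is passed along finely subdivided wires. It suffices to treat $k=3$. Since $\operatorname{Av}(n,k)\ge1$, we may also assume that $n$ is large.

### A.1 The Clouds

Let $N$ be the largest even integer with $400N^{12}<n$. There is a 3-regular graph on $\{1,\dots,N\}$ whose spectral gap is bounded below by a universal constant (see Hoory et al., 2006). Thus every Hilbert-valued function $g$ on its vertices satisfies

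$$\mathbb E_{v,w}\|g(v)-g(w)\|^2\le C\,\mathbb E_{\{v,w\}\text{ an edge}}\|g(v)-g(w)\|^2,\tag{12}$$

where the vertices on the left are independent and uniform. Since the degree is three, the graph distance satisfies $\mathbb E_{v,w}\operatorname{dist}(v,w)\ge c\log N$.

Place vertex $v$ at $p_v=(v,v^2,v^3)$, and draw each edge $e$ as a segment of length $|e|$. Let $M=75N^5$, and divide each segment into $M|e|^2$ equal pieces. The set $W$ of all endpoints of pieces has at most $400N^{12}$ elements.

Let $x^v$ consist of the points of $W$, one extra copy of $p_v$, and enough further copies of $p_1$ to make $n$ points. If $\{v,w\}$ is an edge $e$, shifting the points along its segment by one position transforms $x^v$ into $x^w$. This makes $M|e|^2$ moves of length $1/(M|e|)$, so

$$d(x^v,x^w)^2\le1/M.\tag{13}$$

### A.2 Distances Between the Clouds

**Lemma 10.** *For all vertices $v,w$, we have $d(x^v,x^w)^2\ge\operatorname{dist}(v,w)/(3M)$.*

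*Proof.* Write two points on the segments as $p=\sum_s\lambda_sp_s$ and $p'=\sum_s\lambda'_sp_s$, using barycentric coordinates on their edges. Then $\delta=\lambda-\lambda'$ has at most four nonzero entries, and they sum to zero.

For $s$ in the support of $\delta$, let $g(t)$ be the product of $t-s'$ over the other indices $s'$ in the support. This polynomial has degree at most three and satisfies $|g(s)|\ge1$. Its nonconstant coefficients have Euclidean norm at most $5N^2$. Therefore

$$|\delta_s|\le\Big|\sum_t\delta_tg(t)\Big|\le5N^2|p-p'|.\tag{14}$$

In particular, segments meet only at shared endpoints.

Define $f(p_s)=\operatorname{dist}(v,s)$. Extend $f$ continuously to each segment so that it is constant on the two outer thirds and linear on the middle third. We claim that

$$|f(p)-f(p')|\le3M|p-p'|^2\qquad(\forall p,p'\in W).$$

If $p\ne p'$ lie on a common edge $e$, this follows from $|f(p)-f(p')|\le3|p-p'|/|e|$ and $|p-p'|\ge1/(M|e|)$.

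Otherwise, suppose $f(p)\ne f(p')$. Then the points do not both lie in thirds adjacent to a shared vertex. So one of them has weight at least $1/3$ on a vertex outside the other's edge. By (14), $|p-p'|\ge1/(15N^2)$. Hence $|f(p)-f(p')|\le N\le3M|p-p'|^2$, which proves the claim.

Summing over an optimal matching gives

$$\operatorname{dist}(v,w)=\sum_if(x^w_i)-\sum_if(x^v_i)\le3M\,d(x^v,x^w)^2.\qquad∎$$

Now let $\mu$ be uniform on the clouds $x^v$. Let $F$ be $D$-Lipschitz with $\mathbb E\|F(x)-F(x')\|^2\ge\mathbb E\,d(x,x')^2$. By Lemma 10, (12), and (13),

$$\frac{c\log N}{3M}\le\mathbb E_{v,w}\|F(x^v)-F(x^w)\|^2\le\frac{CD^2}M.$$

Since $\log N\ge c\log n$, the lower bound follows. ∎

## Appendix B. Proof of Theorem 3

We first make the features computable (Appendix B.1) and show how to enumerate rotations (Appendix B.2). We then prove parts (a) and (b) (Appendix B.3), and part (c) (Appendix B.4). Throughout, $\varepsilon=1/100$, and $L=O(\sqrt{\log n})$ is the constant in (1), taken to be at least one. The distance $d$ is computable in polynomial time by solving an assignment problem.

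### B.1 Computing the Features

**Lemma 11.** *Let $\mathcal Z$ be a fixed finite set of clouds, and let $s\ge C\log(2|\mathcal Z|)$. Define $F_y$ as in Section 3.5, using the empirical distribution of $s$ independent projections. With probability at least $0.98$, both of the following hold.*

*(i) Inequalities (1) and (2) hold for all $x,x',y\in\mathcal Z$.*

*(ii) For any clouds $x,y$ of norm at most $B\ge1$ and any $\zeta\in(0,1)$, we can compute a vector $\hat F_y(x)$ within distance $\zeta$ of $F_y(x)$. It has $s\cdot\operatorname{poly}(n)$ nonzero entries, and the running time is $\operatorname{poly}(n,k,s,\log(B/\zeta))$.*

*Proof.* For (i), it suffices to verify (11) for the empirical distribution and all pairs in $\mathcal Z$. Fix a pair at positive distance. By (10) and Hoeffding's inequality, the lower bound fails with probability at most $e^{-0.32s}$.

For the upper bound, $d(\Pi x,\Pi x')^2/d(x,x')^2$ is at most a convex combination $X$ of variables distributed as $\chi^2_{k_0}/k_0$. By convexity, $\mathbb Ee^{k_0X/4}\le2^{k_0/2}$. So the average of $s$ copies exceeds two with probability at most $(2/e)^{k_0s/2}$. A union bound proves (i) with probability at least $0.99$.

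For (ii), Markov's inequality shows that all $s$ projections satisfy $\|\Pi\|^2\le100sk$ with probability at least $0.99$. Fix one projection, and let $J$ and $\Phi$ be the objectives for the projected clouds. The convex function $J$ has explicit values and gradients. By (7), its values lie between zero and $B^2\operatorname{poly}(n,k,s)$. The ellipsoid method therefore finds a doubly stochastic $P'$ with $J(P')\le\min J+\delta$ in time $\operatorname{poly}(n,k,s,\log(B/\delta))$.

Let $z'=z(P')$, and let $(P,z)$ be an exact alignment. By (5) and (6),

$$\begin{aligned}\delta&\ge\big[\Phi(P',z')-\Phi(P',z)\big]+\big[\Phi(P',z)-\Phi(P,z)\big]\\&\ge\frac K2\|z-z'\|^2+\eta\sum_{i,j}|u_{ij}|^2(a_{ij}-a'_{ij})^2.\end{aligned}$$

By (9), the features of $(P',z')$ have error $O(\sqrt{\delta\log n})$, so we may take $\delta=c\zeta^2/\log n$. They have at most $n^22^{k_0+1}=\operatorname{poly}(n)$ nonzero entries. ∎

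We also use the following result (Indyk and Motwani, 1998; Kushilevitz et al., 2000). Given $N$ points in $\mathbb R^m$, one can build a data structure in time $\operatorname{poly}(N,m)$ that returns a $3/2$-approximate nearest neighbor of a fixed query, with probability at least $2/3$, in time $\operatorname{poly}(m,\log N)$.

To apply it to our sparse vectors, we discard the coordinates that no database vector uses. This subtracts the same amount from every squared distance to the query, so approximate nearest neighbors remain valid. We then apply a Johnson–Lindenstrauss map to dimension $O(\log(2N))$. With $O(\log(2N))$ independent copies, one of the answers is a 2-approximate nearest neighbor with probability at least $1-1/(100N)$. We call this a *Euclidean index*.

### B.2 Enumerating Rotations

This subsection is needed only for part (b).

**Lemma 12.** *Let $k$ be fixed. Given clouds $q,y$, a radius $\rho>0$, and $\gamma\in(0,1)$, we can list orthogonal matrices in time $\operatorname{poly}(n/\gamma)$ with the following property. For every $U\in O(k)$ with $d(qU,y)\le\rho$, some listed $\hat U$ satisfies $\|qU-q\hat U\|\le\gamma\rho$.*

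*Proof.* We may assume $q\ne0$. Among the rows of $q$, choose a basis of their span with maximal volume, and let $A$ be the matrix of these rows. By Cramer's rule, every row of $q$ is a combination of them with coefficients in $[-1,1]$. Hence $\|qU-q\hat U\|\le\sqrt{nk}\,\|AU-A\hat U\|$.

Each row of $AU$ is within $\rho$ of a row of $y$. We can therefore enumerate $(nk/\gamma)^{O(k^2)}$ grid matrices $Y$, one of which satisfies $\|AU-Y\|\le\gamma\rho/(2\sqrt{nk})$. For each $Y$, list a minimizer $\hat U\in O(k)$ of $\|A\hat U-Y\|$, computed by a singular value decomposition. Then $\|AU-A\hat U\|\le2\|AU-Y\|$. ∎

For part (b), we center all clouds and multiply them by $n$. Their coordinates remain integers, and $d_{\rm rig}(x,x')=\min_{U\in O(k)}d(xU,x')$. Let $B$ be a power of two that bounds their norms, with $\log B=O(b+\log(nk))$.

Every nonzero distance is at least $1/(2B)$. Indeed, in that case the integer Gram matrices differ under every ordering, so

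$$1\le\|xx^\top-x'x'^\top\|\le2B\|xU-x'\|.$$

Now apply Lemma 12 with $\gamma=1/2$ at all dyadic radii between $1/(2B)$ and $2B$, and keep the best listed matrix. If its cost is below $1/(2B)$, the distance is zero, and every zero distance is detected in this way. Otherwise, we obtain an orthogonal matrix whose cost is at most $2d_{\rm rig}$. Thus we can compute an estimate $\hat d$ with $d_{\rm rig}\le\hat d\le2d_{\rm rig}$.

### B.3 Proof of Parts (a) and (b)

We prove (b). The same proof gives (a) if we omit centering, take $\hat d=d$, and use only the identity matrix. We may assume the members of $S$ are at positive distances from one another.

*Preprocessing.* Use Lemma 11 with $s=O(\log(2N))$ and $\zeta=10^{-4}/(2B)$. For each $y\in S$, transform every other $x\in S$ by the matrix found above, so that $d(x,y)=\hat d(x,y)$. Sort these clouds, together with $y$, by their distance from $y$. For every prefix of this list, build a Euclidean index on the vectors $\hat F_y(x)$.

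*Query.* Start from any $y\in S$, and repeat the following steps.

1. Let $\rho=\hat d(q,y)$. If $\rho=0$, return $y$.
2. Use Lemma 12 with radius $5\rho$ and error $\rho/(1000L)$ to list matrices $\hat U$.
3. Query each $\hat F_y(q\hat U)$ in the index for the prefix $\{x:d(x,y)\le4\rho\}$.
4. If some answer $x$ has $\hat d(q,x)\le\rho/2$, replace $y$ by that member of $S$. Otherwise, return $y$.

There are $O(\log B)$ rounds, so the running times are as claimed.

*Correctness.* Let $x^*$ be a nearest neighbor of $q$, at distance $d^*\le\rho$. We show that a round with $\rho>1000Ld^*$ does not stop.

Since $d_{\rm rig}(x^*,y)\le2\rho$, the transformed copy of $x^*$ is in the prefix. A matrix $U$ with $d(qU,x^*)=d^*$ satisfies $d(qU,y)\le5\rho$. So some listed $\hat q=q\hat U$ satisfies

$$d(\hat q,x^*)\le d^*+\frac\rho{1000L}\le\frac{\rho}{500L},\qquad d(\hat q,y)\le6\rho.$$

For each $y$, the prefix and the choice of $\hat q$ do not depend on any randomness. Let $\mathcal Z$ consist of these clouds $\hat q$ and all transformed database clouds, so that $|\mathcal Z|\le N^2+N$. With probability at least $0.97$, Lemma 11 holds for $\mathcal Z$ and all of these at most $N$ index queries succeed.

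On this event, (1) shows that one answer $x$ satisfies

$$\|F_y(\hat q)-F_y(x)\|\le2L\,d(\hat q,x^*)+6\zeta\le0.005\rho.$$

Applying (2) with $R\le10\rho$ gives

$$d(\hat q,x)^2\le0.01\rho^2+0.05\rho^2\le\rho^2/16.$$

Hence $\hat d(q,x)\le\rho/2$, and the algorithm continues. The returned cloud is therefore within distance $1000Ld^*$ of $q$. ∎

### B.4 Proof of Part (c)

Apply Lemma 11 to $\mathcal Z=S\cup\{q\}$ with $\zeta=10^{-3}$, and condition on its conclusions. Let

$$\gamma=\frac\alpha{30},\qquad\Lambda=\frac{60(L+2)}\gamma,\qquad h=\lceil10\log(2N)\rceil.$$

We build a random tree of depth $h$ whose root holds $S$. At a node holding a nonempty set $T$, let $\Delta$ be the smallest radius such that a closed ball centered at some $y\in T$ contains at least half of $T$. There are two kinds of nodes.

- If $\Delta\le\Lambda r$, the query returns $y$ when $d(q,y)\le(\Lambda+1)r$. Otherwise, it moves to a single child, which holds the points of $T$ outside the ball.
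- If $\Delta>\Lambda r$, let $H(x)=(\hat F_y(x),d(x,y))$. We split $T$ using the hash of Datar et al. (2004),
$$x\mapsto\big\lfloor60\langle g,H(x)\rangle/\Delta+\xi\big\rfloor,$$
where $g$ has independent standard Gaussian entries and $\xi$ is uniform on $[0,1]$. The query follows its own hash value. We store $g$ only on the coordinates used by $T$, and the query samples any other entries it needs.

We first show that at a hashing node, at least half of the points $x\in T$ satisfy

$$\|H(x)-H(q)\|\ge\Delta/30.\tag{15}$$

If $d(q,y)\ge2\Delta$, the last coordinate of $H$ gives (15) for every $x$ in the ball. Suppose instead that $d(q,y)<2\Delta$. By minimality of $\Delta$, at least half of the points satisfy $d(q,x)\ge\Delta/2$. For such a point, if $d(x,y)\ge3\Delta$, the last coordinate again suffices. Otherwise, (2) with $R\le5\Delta$ gives $\|F_y(x)-F_y(q)\|\ge0.049\Delta$. This implies (15), since $\Delta\ge1$.

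A point satisfying (15) collides with $q$ with probability at most $\mathbb P[|\mathcal N(0,1)|\le1/2]\le1/2$. Thus, at either kind of node, the expected size of the query's next set is at most $\frac34|T|$. The query reaches a nonempty node at depth $h$ with probability at most $N(3/4)^h\le1/(4N)$.

Now suppose $d(q,x^*)\le r$. By (1), $\|H(q)-H(x^*)\|\le(L+2)r$. A hashing node therefore separates $q$ from $x^*$ with probability at most $60(L+2)r/\Delta\le\gamma$. A node of the first kind cannot remove $x^*$ without returning an answer. So the tree returns an answer with probability at least

$$(1-\gamma)^h-\frac1{4N}\ge(2N)^{-\alpha}-\frac1{4N}\ge\frac12(2N)^{-\alpha}.$$

Hence $O(N^\alpha)$ independent trees return an answer with probability at least $0.99$. Every answer is within distance $(\Lambda+1)r=O(\alpha^{-1}\sqrt{\log n}\cdot r)$ of $q$. Each level of a tree holds at most $N$ clouds, and the query visits one node per level, which gives the stated space and query time. ∎
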